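# Convergence of the MMSE iteration for CDMA with simultaneous updates

Claude

*Autonomous unpublished manuscript*

## Abstract

The MMSE iteration of Ulukus and Yates ([18]) adapts the signature sequences of a symbol-synchronous code-division multiple-access (CDMA) system by replacing them, one user at a time, with their normalized linear minimum mean square error (MMSE) filters. Anigstein and Anantharam ([2]) show that its suboptimal fixed points are unstable and that a noisy version approaches the optimum. Both analyses rest on the decrease of the total square correlation (TSC) when the users take turns.

We ask whether the users have to take turns. When several of them update at once, both TSC and sum capacity can get worse. We prove an exact identity which shows that the trace of the inverse received covariance never increases, for any set of updating users, any powers and any positive definite noise covariance. We then consider any prescribed schedule of simultaneous updates, without feedback delay, whose waiting times grow subpolynomially. The sequences converge from every initial configuration, and their limit maximizes sum capacity for almost every one.

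When the noise is white and all users update at every step, we determine the limiting spectrum for every initial configuration, and we bound explicitly the total capacity lost during the transient. In this case every start in general position leads to the optimum, a guarantee which is false when the users take turns.

## 1 Introduction and previous work

In the uplink of a symbol-synchronous CDMA system, the sum capacity depends on the signature sequences assigned to the users. Such an assignment is called a configuration. The optimal configurations for arbitrary powers and colored noise were found in [20].

The MMSE iteration ([18]) looks for them in a distributed way: a user adopts its own normalized receive filter as its new sequence. For equal powers and white noise, [18] proves convergence to an orthogonal set from a linearly independent start, and conjectures convergence to the optimum when there are more users than dimensions. For general powers and noise, [2] uses ideas of [17] to prove that local minima of TSC are global, and deduces almost sure convergence of TSC to its minimum when suitable noise is injected. The statement on local minima is extended to strictly convex potentials in [14], and the iteration is extended to widely linear receivers in [4]. A different algorithm, which minimizes the mean square error alternately over transmitters and receivers, is given in [19].

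All the convergence proofs for the MMSE iteration that we know of let one user move at a time. This calls for a scheduler in an algorithm that otherwise needs no interaction between receivers. The restriction looks necessary, since users who move together may all crowd into the same quiet direction, and there is no step size to reduce. Indeed, in the limit of zero noise, the simultaneous update sends a basis to its normalized dual basis and back again forever.

We will show that any positive definite noise covariance removes the need to take turns. The reason is an identity for the trace of the inverse received covariance (theorem 2). It leads to convergence from every start, and to optimality from almost every start, for all prescribed schedules with subpolynomial waiting times (theorems 4 and 5). These include the cyclic order, the fully simultaneous iteration and, almost surely, independent coin tosses. For the fully simultaneous iteration in white noise we find exactly which starts lead to the optimum, with an explicit rate (theorem 6). That result also covers binary initial sequences, about which an almost-everywhere statement says nothing.

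Related results are known for other dynamics. For equal powers and white noise, TSC is essentially the frame potential. Its gradient flow is treated in [15], and gradient descent near the optimum in [5]. In [9] the limit of gradient descent for operator scaling is described by a flag of subspaces analogous to the one in section 8. Avoidance of saddle points is proved for autonomous first-order methods in [10], and for some random and non-autonomous ones in [6, 16]. We follow their general plan of pulling back a local null set, but give a direct local argument suited to our schedules.

## 2 Outline

Section 3 fixes the model, and section 4 collects the known facts on optimal configurations that we need. In section 5 we prove the identity, and show that essentially no other smooth trace function is monotone. Section 6 proves convergence of the sequences. In section 7 we show that suboptimal limits occur only for a null set of starts. Section 8 gives deterministic guarantees for the fully simultaneous iteration.

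## 3 Model

There are $K$ users and the processing gain is $N\ge2$. User $k$ has received power $p_k>0$ and a unit-norm sequence $s_k\in\mathbb R^N$. The configurations $S=[s_1\ \dots\ s_K]$ form the product of spheres $\mathcal S$, and null sets refer to its surface measure. The noise covariance $W$ is positive definite, with extreme eigenvalues $w_{min}$ and $w_{max}$. We write $p(E)=\sum_{k\in E}p_k$, and $P$ for the total power. Matrix norms are Frobenius norms and logarithms are natural.

The received covariance is
$$R(S)=W+\sum_{k=1}^Kp_ks_ks_k^T .$$
Its eigenvalues lie in $[w_{min},w_{max}+P]$. The usual performance measures are
$$\mathrm{TSC}(S)=\operatorname{tr}R(S)^2,\qquad C_{sum}(S)=\tfrac12\log\det R(S)-\tfrac12\log\det W .$$
We will work instead with
$$\Psi(S)=\operatorname{tr}R(S)^{-1}.$$
If $W=\sigma^2I$, the minimum mean square errors of the users add up to $K-N+\sigma^2\Psi(S)$.

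The normalized MMSE filter of user $k$ is
$$c_k(S)=\frac{R(S)^{-1}s_k}{\rho_k},\qquad \rho_k=\|R(S)^{-1}s_k\| .$$
For $J\subset\{1,\dots,K\}$, the *simultaneous update* $\Phi_J(S)$ replaces $s_k$ by $c_k(S)$ for all $k\in J$ and keeps the other sequences. All the filters are computed from the same $S$.

## 4 Majorization and optimal configurations

Let $\lambda(R)$ be the vector of eigenvalues of $R$ in non-increasing order. For vectors $a,b$ so ordered, $a$ *majorizes* $b$ if $\sum_{i\le m}a_i\ge\sum_{i\le m}b_i$ for all $m$, with equality for $m=N$. In that case $\sum f(a_i)\ge\sum f(b_i)$ for convex $f$, and for strictly convex $f$ equality forces $a=b$ ([13]).

Let $\mathcal F$ be the set of configurations fixed by every $\Phi_J$. Thus $S\in\mathcal F$ iff every $s_k$ is an eigenvector of $R(S)$. For such $S$, let $V_\mu$ be the eigenspace of an eigenvalue $\mu$ of $R(S)$, and let $\mathcal K_\mu=\{k:s_k\in V_\mu\}$.

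**Theorem 1** ([20, 2]).

1. *The set $\{\lambda(R(S)):S\in\mathcal S\}$ has an element $\lambda^*$ that is majorized by all its elements.*
2. *Let $S\in\mathcal F$. Then $\lambda(R(S))=\lambda^*$ if the following hold for all pairs $\mu>\nu$ of eigenvalues of $R(S)$:*

   *(a) The sequences $s_k$, $k\in\mathcal K_\mu$, are linearly independent.*

   *(b) $p_k\ge p_j$ for all $k\in\mathcal K_\mu$ and $j\in\mathcal K_\nu$.*

   *(c) If $q\in V_\mu$ and $q'\in V_\nu$ are unit eigenvectors of $W$ with eigenvalues $w$ and $w'$, and $w<\mu$, then $w\le w'$.*

*Proof.* Part 1 is corollary 1 of [2]. Under (a)–(c), the characterization of $S$ in lemma 6 of [2] is efficient in the sense of definition 1 there, so theorems 3 and 4 of [2] give part 2. □

We call $\Omega=\{S:\lambda(R(S))=\lambda^*\}$ the set of optimal configurations. By strict convexity, it is the set of maximizers of $C_{sum}$, and also the set of minimizers of TSC and of $\Psi$.

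## 5 Simultaneous MMSE update

The change of $\Psi$ under a simultaneous update is a sum of squares.

**Theorem 2.** *Given any $S\in\mathcal S$ and any $J$, let $S'=\Phi_J(S)$, $Y=R(S)^{-1}$, $Z=R(S')^{-1}$ and $W_J=W+\sum_{k\notin J}p_ks_ks_k^T$. Then*
$$\Psi(S)-\Psi(S')=\big\|W_J^{1/2}(Y-Z)\big\|^2+\sum_{k\in J}p_k\|\rho_ks_k-Zs_k'\|^2. \tag{1}$$

*Proof.* We have $\sum_{k\in J}p_ks_ks_k^T=Y^{-1}-W_J$ and $\sum_{k\in J}p_ks_k's_k'^T=Z^{-1}-W_J$. As $\rho_ks_k'=Ys_k$ for $k\in J$,
$$\begin{aligned}
\sum_{k\in J}p_k\|\rho_ks_k\|^2&=\sum_{k\in J}p_k\|Ys_k\|^2=\operatorname{tr}Y-\operatorname{tr}(YW_JY),\\
\sum_{k\in J}p_k\rho_ks_k^TZs_k'&=\sum_{k\in J}p_ks_k^TZYs_k=\operatorname{tr}Z-\operatorname{tr}(YW_JZ),\\
\sum_{k\in J}p_k\|Zs_k'\|^2&=\operatorname{tr}Z-\operatorname{tr}(ZW_JZ).
\end{aligned}$$
Add the first and third lines and subtract twice the second. The last term of (1) is then seen to equal $\operatorname{tr}Y-\operatorname{tr}Z-\operatorname{tr}[(Y-Z)W_J(Y-Z)]$. □

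Let $\nabla_k\Psi$ denote the gradient of $\Psi$ along the $k$-th sphere.

**Lemma 1.** *In the notation of theorem 2,*
$$\sum_{k\in J}p_k\rho_k\|s_k-s_k'\|^2\le\frac{(w_{max}+P)(w_{min}+P)}{4w_{min}}\big(\Psi(S)-\Psi(S')\big). \tag{2}$$
*There are constants $c,C>0$, independent of $S$ and $J$, such that*
$$\Psi(S)-\Psi(S')\ge c\|S'-S\|^2,\qquad \|\nabla_k\Psi(S)\|\le C\|S'-S\|\quad\forall k\in J. \tag{3}$$
*The set of critical points of $\Psi$ is $\mathcal F$.*

*Proof.* For $k\in J$,
$$(\rho_kI+Y)(s_k-s_k')=\rho_ks_k-Ys_k'=(\rho_ks_k-Zs_k')+(Z-Y)s_k'. \tag{4}$$
Write the right side of (1) as $\alpha^2+\beta^2$, in that order, with $\alpha,\beta\ge0$. Then $\sum_{k\in J}p_k\|(Z-Y)s_k'\|^2\le P\alpha^2/w_{min}$. The triangle and Cauchy–Schwarz inequalities give
$$\sum_{k\in J}p_k\|(\rho_kI+Y)(s_k-s_k')\|^2\le\Big(\beta+\alpha\sqrt{P/w_{min}}\Big)^2\le\Big(1+\frac P{w_{min}}\Big)(\alpha^2+\beta^2).$$
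The eigenvalues of $(\rho_kI+Y)^2$ are at least $4\rho_k/(w_{max}+P)$, which proves (2). As $\rho_k\ge1/(w_{max}+P)$, the first part of (3) follows. The second part follows from
$$\nabla_k\Psi(S)=-2p_k(I-s_ks_k^T)Y^2s_k=2p_k\rho_k(I-s_ks_k^T)(\rho_kI+Y)(s_k-s_k'),$$
where we used (4). The first expression vanishes iff $s_k$ is an eigenvector of $Y^2$, or equivalently of $R(S)$. □

The choice of $\Psi$ is forced, in the following sense.

**Theorem 3.** *Let $f\in C^3(0,\infty)$ and $N=K=3$. Suppose that $\operatorname{tr}f(R(S))$ never increases under $\Phi_{\{1,2,3\}}$, for all equal powers $p>0$ and all $W=\sigma^2I$, $\sigma>0$. Then $f$ is a linear combination of $1/x$, $x$ and $1$. In particular, a simultaneous update can increase TSC and can decrease sum capacity.*

*Proof.* Let $S$ have all three correlations equal to $a\in(-\frac12,1)$. As $\sigma\to0$, $\operatorname{tr}f(R(S))$ tends to
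$$\phi(a)=f(p(1+2a))+2f(p(1-a)),$$
and the updated configuration tends to $S^{-T}$ with normalized columns. Inverting $S^TS$ shows that the new correlations all equal $a'=-a/(1+a)$. Hence $\phi(a')\le\phi(a)$. The map $a\mapsto a'$ is an involution of $(-\frac12,1)$, so $\phi(a')=\phi(a)$. Now
$$\phi(a)=3f(p)+3p^2f''(p)a^2+p^3f'''(p)a^3+o(a^3)$$
and $a'=-a+a^2+O(a^3)$. Comparing cubic terms gives $pf'''(p)+3f''(p)=0$ for all $p>0$. Thus $f''$ is a multiple of $x^{-3}$. □

The terms $x$ and $1$ only add a constant, since $\operatorname{tr}R(S)$ does not depend on $S$.

## 6 MMSE iteration with a regular schedule

A *schedule* is a sequence $J_0,J_1,\dots$ of sets of users, prescribed independently of the configuration. It defines the iteration
$$S^{(t+1)}=\Phi_{J_t}(S^{(t)}). \tag{5}$$
We divide time into *rounds*. Let $t_1=0$, and let $t_{n+1}$ be the least $t$ such that $J_{t_n}\cup\dots\cup J_{t-1}$ contains every user. Put $b_n=\max_{m\le n}(t_{m+1}-t_m)$.

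**Definition 1.** *A schedule is* regular *if all $t_n$ are finite and $b_n=o(n^\eta)$ for every $\eta>0$.*

Schedules with bounded waiting times are regular. Suppose instead that at each step each user decides independently, with its own fixed positive probability, whether to update. The round lengths are then i.i.d. with exponential tails. By the Borel–Cantelli lemma $b_n=O(\log n)$ almost surely, so the schedule is almost surely regular.

The next proof adapts the method of [1] to rounds of unbounded length. From here on, $c$ and $C$ denote positive constants that may change from line to line.

**Theorem 4.** *For every regular schedule and every $S^{(0)}$, the iteration (5) converges to some $S^{(\infty)}\in\mathcal F$. Moreover, for some $\kappa>0$,*
$$\sup_{t\ge t_n}\|S^{(t)}-S^{(\infty)}\|=o(n^{-\kappa}).$$

*Proof.* By theorem 2, $\Psi(S^{(t)})$ decreases to a limit $\psi$. Let $\epsilon_n=\Psi(S^{(t_n)})-\psi$, and let $\ell_n$ be the sum of $\|S^{(t+1)}-S^{(t)}\|$ over $t_n\le t<t_{n+1}$. Then
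$$\ell_n^2\le Cb_n(\epsilon_n-\epsilon_{n+1}),\qquad\|\nabla\Psi(S^{(t_n)})\|\le C\ell_n. \tag{6}$$
The first inequality follows from (3) and Cauchy–Schwarz. The second follows from (3) because every user updates during the round and $\nabla\Psi$ is Lipschitz. If some $\epsilon_n=0$, the trajectory is constant from then on and lies in $\mathcal F$. So assume all $\epsilon_n>0$.

The function $\Psi$ is real analytic and $\mathcal S$ is compact. By the Łojasiewicz inequality ([12]), there is $\theta\in(\frac12,1)$ such that $|\Psi-\psi|^\theta\le C\|\nabla\Psi\|$ wherever $|\Psi-\psi|$ is small enough. Hence $\epsilon_n^\theta\le C\ell_n$ for large $n$. By convexity of $x^{1-2\theta}$ and (6),
$$\epsilon_{n+1}^{1-2\theta}-\epsilon_n^{1-2\theta}\ge(2\theta-1)\epsilon_n^{-2\theta}(\epsilon_n-\epsilon_{n+1})\ge c/b_n\ge cn^{-1/2}.$$
Summing, and using $0<2\theta-1<1$, we get $\epsilon_n=O(n^{-1/2})$. Similarly, by concavity of $x^{1-\theta}$,
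$$\ell_n\le Cb_n\epsilon_n^{-\theta}(\epsilon_n-\epsilon_{n+1})\le Cb_n(\epsilon_n^{1-\theta}-\epsilon_{n+1}^{1-\theta}).$$
Therefore $\sum_{n\le m<2n}\ell_m\le Cb_{2n}\epsilon_n^{1-\theta}=O(n^{-(1-\theta)/3})$. Adding dyadic blocks gives the same bound for $\sum_{m\ge n}\ell_m$. This proves convergence, with $\kappa=(1-\theta)/4$. By (6) the limit is a critical point, so it lies in $\mathcal F$. □

## 7 Suboptimal fixed configurations

In this section we show that the limit is almost always optimal. We need three lemmas. The first uses the perturbations found for TSC in [17] and in lemmas 14–16 of [2].

**Lemma 2.** *At every $S\in\mathcal F\setminus\Omega$, the Hessian of $\Psi$ has a negative eigenvalue.*

*Proof.* By theorem 1, one of (a)–(c) fails for some pair $\mu>\nu$. Let $\delta=\mu-\nu$. Take $v_k\in V_\nu$ for $k\in\mathcal K_\mu$, $v_k\in V_\mu$ for $k\in\mathcal K_\nu$, and $v_k=0$ otherwise. Replace each $s_k$ by the normalization of $s_k+\epsilon v_k$. The covariance becomes $R+\epsilon(M+M^T)+\epsilon^2G+O(\epsilon^3)$, where
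$$M=\sum_{k\in\mathcal K_\mu}p_ks_kv_k^T+\sum_{k\in\mathcal K_\nu}p_kv_ks_k^T,\qquad G=\sum_kp_k\big(v_kv_k^T-\|v_k\|^2s_ks_k^T\big).$$
The coefficient of $\epsilon^2$ in $\Psi$ is $\operatorname{tr}[R^{-2}(M+M^T)R^{-1}(M+M^T)]-\operatorname{tr}(R^{-2}G)$. As $RM=\mu M$ and $MR=\nu M$, it equals $(\mu+\nu)Q/(\mu\nu)^2$ with
$$Q=\|M\|^2-\delta\Big(\sum_{k\in\mathcal K_\mu}p_k\|v_k\|^2-\sum_{k\in\mathcal K_\nu}p_k\|v_k\|^2\Big).$$
Since $S$ is a critical point, it suffices to make $Q<0$. Vectors $v_k$ not specified below are zero.

- If (a) fails, take a nontrivial relation $\sum_{k\in\mathcal K_\mu}p_ka_ks_k=0$ and a unit vector $q'\in V_\nu$. Let $v_k=a_kq'$ for $k\in\mathcal K_\mu$. Then $M=0$ and $Q<0$.

- If (b) fails for $k$ and $j$, let $v_k=s_j/p_k$ and $v_j=-s_k/p_j$. Then $M=0$ and $Q=-\delta(1/p_k-1/p_j)<0$.

- If (c) fails, put $g=\mu-w>0$ and $g'=\nu-w'\ge0$. Then $\sum_{k\in\mathcal K_\mu}p_ks_ks_k^Tq=gq$ and $\sum_{k\in\mathcal K_\nu}p_ks_ks_k^Tq'=g'q'$. Let $v_k=(g'+\delta)(q^Ts_k)q'$ on $\mathcal K_\mu$ and $v_k=-g(q'^Ts_k)q$ on $\mathcal K_\nu$. Then $M=g\delta qq'^T$ and
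$$Q=g^2\delta^2-\delta\big(g(g'+\delta)^2-g^2g'\big)=g\delta(g'+\delta)(w'-w)<0.\qquad\square$$

**Lemma 3.** *The preimage of a null set under any $\Phi_J$ is null.*

*Proof.* Let $q_1,\dots,q_N$ be orthonormal eigenvectors of $W$, with eigenvalues $w_1,\dots,w_N$. Consider the fixed configuration with all $s_k=q_1$, and let $\mu=w_1+P$. For each $i\ge2$, the derivative of $\Phi_J$ there preserves the space of tangent vectors $(u_1q_i,\dots,u_Kq_i)$. It keeps $u_k$ for $k\notin J$, and for $k\in J$ it acts by
$$u_k\mapsto\frac1{w_i}\Big(\mu u_k-\sum_{j=1}^Kp_ju_j\Big).$$
The determinant of this map is $(\mu/w_i)^{|J|}(1-p(J)/\mu)>0$.

As $\Phi_J$ is analytic and $\mathcal S$ is connected, the derivative is therefore invertible outside a closed null set. The complement of that set is covered by countably many open sets on which $\Phi_J$ is a diffeomorphism. □

Cover $\mathcal F\setminus\Omega$ by countably many coordinate balls $U$, each taken in a product of charts of the $K$ spheres. We choose them so small that $U$ and all the $\Phi_J(U)$ lie in a compact part of the chart. Then (3) holds on $U$ in coordinates, with other constants.

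For $\kappa>0$, let $\mathcal T(U,\kappa,n)$ be the Borel set of points $x\in U$ whose trajectory $(x_t)_{t\ge t_n}$ under (5), started at $x_{t_n}=x$, has the following properties:

- It stays in $U$ and converges to some $x_\infty\in U\cap\mathcal F$.
- $\|x_t-x_\infty\|\le m^{-\kappa}$ whenever $m\ge n$ and $t\ge t_m$.
- $\nabla^2\Psi(x_\infty)$ has a negative eigenvalue, and no eigenvalue in $(-\kappa,0)$.

**Lemma 4.** *Fix a regular schedule, $U$ and $\kappa$. Then $\mathcal T(U,\kappa,n)$ is null for all large $n$.*

*Proof.* Write $\mathcal T$ for this set. All constants below are independent of $n$ and of the points chosen in $\mathcal T$. Fix $x\in\mathcal T$, and let $H=\nabla^2\Psi(x_\infty)$ and $h(d)=-d^THd$. Let $T_J$ be the derivative of $\Phi_J$ at $x_\infty$. Expanding (3) at the fixed critical point $x_\infty$ gives, for all $d$,
$$h(T_Jd)-h(d)\ge c\|T_Jd-d\|^2,\qquad\|(Hd)_k\|\le C\|T_Jd-d\|\quad\forall k\in J. \tag{7}$$
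The condition on the eigenvalues gives
$$\kappa h(d)\le\|Hd\|^2. \tag{8}$$

We claim that no $y\in\mathcal T$ with $\|y-x\|\le n^{-\kappa/2}$ satisfies $h(y-x)>\frac\kappa2\|y-x\|^2$. The last inequality defines a nonempty open cone with vertex $x$. So the claim implies that no point of $\mathcal T$ is a density point, and the lemma follows from the Lebesgue density theorem.

Suppose there is such a $y$, and let $d_t=y_t-x_t$. We show by induction that for all $m\ge n$,
$$h(d_{t_m})\ge h(d_{t_n})>0,\qquad\|d_{t_m}\|\le Ab_m\sqrt{h(d_{t_m})},\qquad\|d_{t_m}\|\le m^{-\kappa/2}. \tag{9}$$
The first and last statements are contradictory as $m\to\infty$. The constant $A\ge\max(1,\sqrt{2/\kappa})$ is chosen below, and no other constant depends on it. By regularity we can then take $n$ so large that $A^2b_m^4m^{-\kappa/2}$ is as small as we need for all $m\ge n$.

For $m=n$, (9) holds by assumption. Assume it for $m$, and write $d=d_{t_m}$, $d^+=d_{t_{m+1}}$, $b=b_m$ and $\eta=m^{-\kappa/2}$. Let $\ell$ be the sum of $\|d_{t+1}-d_t\|$ over round $m$. For $t\ge t_m$ we have $\|d_t\|\le\eta+4\eta^2$, so $x_t$ and $y_t$ are within $6\eta$ of $x_\infty$. Hence
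$$\|d_{t+1}-T_{J_t}d_t\|\le C\eta\|d_t\|.$$
Throughout the round, $\|d_t-d\|\le\ell$. Apply (7) at each step, and use Cauchy–Schwarz and the fact that every user updates. This gives
$$h(d^+)-h(d)\ge\frac{c\ell^2}b-C\eta b(\|d\|+\ell)^2,\qquad\|Hd\|\le C(\ell+\eta\|d\|). \tag{10}$$

By (8), (9) and (10), $\sqrt{\kappa h(d)}\le C\ell+C\eta Ab\sqrt{h(d)}$. As $\eta Ab$ is small, we get $\sqrt{h(d)}\le C_1\ell$, and so $\|d\|\le C_1Ab\ell$. As $\eta A^2b^4$ is small, the first part of (10) now yields
$$h(d^+)-h(d)\ge c_1\ell^2/b,$$
where $c_1$ is half the constant $c$ in (10). This proves the first statement of (9) for $m+1$.

Choose $A\ge(2C_1+1)/c_1$. Then
$$\Big(\sqrt{h(d)}+\frac\ell{Ab}\Big)^2\le h(d)+\frac{(2C_1+1)\ell^2}{Ab}\le h(d^+).$$
Therefore $\|d^+\|\le\|d\|+\ell\le Ab\sqrt{h(d^+)}$. As $b\le b_{m+1}$, the second statement follows.

Finally, $x_{t_{m+1}}$ and $y_{t_{m+1}}$ are each within $\eta^2$ of a critical point, so the gradients of $\Psi$ at both have norm at most $C\eta^2$. The difference of these gradients is $Hd^+$, up to an error of at most $C\eta\|d^+\|\le C\eta^2$. Thus $\|Hd^+\|\le C\eta^2$, and by (8),
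$$\|d^+\|\le Ab\sqrt{h(d^+)}\le CAb\eta^2\le(m+1)^{-\kappa/2}.$$
This completes the induction. □

**Theorem 5.** *For any positive powers, any positive definite $W$ and any regular schedule, the iteration (5) converges to an optimal configuration for almost every $S^{(0)}$.*

*Proof.* Suppose the limit is not in $\Omega$. By theorem 4 and lemma 2, there are a ball $U$ of the cover and a rational $\kappa>0$ such that $S^{(t_n)}\in\mathcal T(U,\kappa,n)$ for all large $n$. By lemmas 3 and 4, this confines $S^{(0)}$ to a countable union of null sets. □

By Fubini's theorem, users who decide when to update by independent coin tosses converge to the optimum with probability one, provided $S^{(0)}$ has a density and is independent of the coins.

## 8 Fully simultaneous iteration

Now let $J_t=\{1,\dots,K\}$ for all $t$. Each step multiplies all the sequences by the same invertible matrix and rescales them. Hence the rank function
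$$r(E)=\dim\operatorname{span}\{s_k^{(t)}:k\in E\}$$
does not depend on $t$. We say that $S^{(0)}$ is in *general position* if $r(E)=\min(|E|,N)$ for all $E$. A *basis* is a set $B$ of users with $|B|=r(B)=r(\{1,\dots,K\})$. For any set $B$, write $S_B=[s_k:k\in B]$ and $\operatorname{vol}(S_B)=\det(S_B^TS_B)^{1/2}\le1$.

We first treat white noise. After rescaling the powers, we may assume $W=I$.

Starting with $E_0=\emptyset$, choose $E_j\supsetneq E_{j-1}$ to maximize
$$\gamma_j=\frac{p(E_j\setminus E_{j-1})}{N_j},\qquad N_j=r(E_j)-r(E_{j-1}),$$
until $E_L$ contains all the users. This is the construction of the lexicographically optimal base in [8]. A maximizer contains every user whose sequence lies in its span, so the denominators are always positive. As $E_{j+1}$ was a candidate at step $j$, we have $\gamma_1\ge\dots\ge\gamma_L$. Also $\gamma_L\ge p_{min}=\min_kp_k$. Define
$$\lambda^\circ=(\underbrace{1+\gamma_1,\dots,1+\gamma_1}_{N_1},\dots,\underbrace{1+\gamma_L,\dots,1+\gamma_L}_{N_L},\underbrace{1,\dots,1}_{N-r(E_L)}),\qquad C^\circ=\frac12\sum_{j=1}^LN_j\log(1+\gamma_j),$$
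and let $\xi_k=p_k/\gamma_j$ for $k\in E_j\setminus E_{j-1}$.

**Lemma 5.** *If the rank function of $S\in\mathcal S$ is everywhere at most $r$, then $\lambda(R(S))$ majorizes $\lambda^\circ$.*

*Proof.* Take a subspace of dimension $r(E_j)$ containing the sequences of $E_j$. The compression of $R(S)$ to it has trace at least $r(E_j)+p(E_j)$, which is the sum of the first $r(E_j)$ components of $\lambda^\circ$. By Ky Fan's maximum principle, the inequality between partial sums holds at each index $r(E_j)$. It is an equality at $0$ and at $N$. Between these indices, the partial sums of $\lambda^\circ$ are affine and those of $\lambda(R(S))$ are concave. □

**Lemma 6.** *The vector $\xi$ is a convex combination $\sum_B\alpha_B\mathbf 1_B$ of indicator vectors of bases.*

*Proof.* By Edmonds' theorem ([7]), a nonnegative vector is such a combination iff its sum over each $E$ is at most $r(E)$, with equality for the set of all users. The equality is clear. By maximality of $\gamma_j$ and submodularity of $r$,
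$$\sum_{k\in E\cap(E_j\setminus E_{j-1})}\xi_k\le r\big(E_{j-1}\cup(E\cap E_j)\big)-r(E_{j-1})\le r(E\cap E_j)-r(E\cap E_{j-1}).$$
Now sum over $j$. □

**Lemma 7.** *Let $S$ have rank function $r$, and let $m_k=s_k^TR(S)^{-1}s_k$. Then $-\sum_k\xi_k\log m_k\ge2C^\circ$.*

*Proof.* Let $\Pi_j$ be the orthogonal projection onto $\mathcal V_j=\operatorname{span}\{s_k:k\in E_j\}$. Put $\gamma_{L+1}=0$ and, for $0\le j\le L$,
$$X_j=\sum_{k\in E_j}\xi_ks_ks_k^T,\qquad\Theta_j=X_j-\Pi_j,\qquad R_j=(1+\gamma_{j+1})I+\sum_{i=1}^j(\gamma_i-\gamma_{i+1})X_i.$$
Then $R_L=R(S)$ and $\Theta_0=0$. We claim that for $j\ge1$,
$$\operatorname{tr}(R_j^{-1}\Theta_j)\le\operatorname{tr}(R_{j-1}^{-1}\Theta_j)\le\operatorname{tr}(R_{j-1}^{-1}\Theta_{j-1}). \tag{11}$$

For the first inequality, note that $R_j$, $R_{j-1}$ and $\Theta_j$ preserve $\mathcal V_j$, and that $\Theta_j$ vanishes on $\mathcal V_j^\perp$. On $\mathcal V_j$ we have $R_j-R_{j-1}=(\gamma_j-\gamma_{j+1})\Theta_j$. Therefore
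$$\operatorname{tr}\big[(R_{j-1}^{-1}-R_j^{-1})\Theta_j\big]=(\gamma_j-\gamma_{j+1})\big\|R_{j-1}^{-1/2}\Theta_jR_j^{-1/2}\big\|^2\ge0.$$

For the second, $X_j-X_{j-1}$ and $\Pi_j-\Pi_{j-1}$ are both nonnegative definite with trace $N_j$. Also $R_{j-1}\ge(1+\gamma_j)I$, with equality on $\mathcal V_{j-1}^\perp$. Hence
$$\operatorname{tr}\big[R_{j-1}^{-1}(X_j-X_{j-1})\big]\le\frac{N_j}{1+\gamma_j}=\operatorname{tr}\big[R_{j-1}^{-1}(\Pi_j-\Pi_{j-1})\big].$$

This proves (11), and so $\operatorname{tr}(R^{-1}X_L)\le\operatorname{tr}(R^{-1}\Pi_L)$ for $R=R(S)$. As $\Pi_L+R-I=R\Pi_L$,
$$\sum_k(\xi_k+p_k)m_k=\operatorname{tr}\big[R^{-1}(X_L+R-I)\big]\le\operatorname{tr}\Pi_L=\sum_k\xi_k.$$
Using $\log z\le z-1$ we get $\sum_k\xi_k\log\big((1+p_k/\xi_k)m_k\big)\le0$. Finally, $\sum_k\xi_k\log(1+p_k/\xi_k)=2C^\circ$. □

We will measure progress by a weighted sum of log-volumes of bases. Bounded progress measures of this kind are familiar from matrix scaling ([11]), and the use of the basis polytope for scaling vectors goes back to [3]. Here the measure is monotone only up to an error, which theorem 2 lets us sum.

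**Theorem 6.** *Let $W=I$ and let all users update at every step. Given any $S^{(0)}\in\mathcal S$, let $\Delta$ be the least value of $\operatorname{vol}(S_B^{(0)})$ over bases $B$, and let*
$$\Gamma=\frac12\log\frac1\Delta+\frac{N(1+P)^3}{16\,p_{min}}.$$
*Then $\lambda(R(S^{(t)}))\to\lambda^\circ$. The gaps $G_t=C^\circ-C_{sum}(S^{(t)})$ are nonnegative and satisfy*
$$\sum_{t=0}^\infty G_t\le\Gamma,\qquad G_t\le\frac{(1+P)\Gamma}{t+1}. \tag{12}$$

*Proof.* Lemma 5 gives $G_t\ge0$. With $\alpha_B$ as in lemma 6, define
$$\Lambda(S)=\sum_B\alpha_B\log\operatorname{vol}(S_B)\le0.$$
Write $S=S^{(t)}$, $S'=S^{(t+1)}$ and $R=R(S)$. The matrix $R$ preserves the span of the sequences and is the identity on its orthogonal complement. Hence, for every basis $B$,
$$\operatorname{vol}(S_B')=\frac{\operatorname{vol}(S_B)}{\det R\,\prod_{k\in B}\rho_k}.$$
By lemmas 6 and 7,
$$\Lambda(S')-\Lambda(S)=-\log\det R-\sum_k\xi_k\log\rho_k\ge2G_t-\sum_k\xi_k\log\frac{\rho_k}{m_k}.$$
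Now $m_k=\rho_ks_k^Ts_k'$ and $m_k\ge1/(1+P)$, so
$$\log\frac{\rho_k}{m_k}\le\frac{\rho_k-m_k}{m_k}\le\frac{1+P}2\rho_k\|s_k-s_k'\|^2.$$
Using $\xi_k\le p_k/p_{min}$ and (2), we obtain
$$2G_t\le\Lambda(S')-\Lambda(S)+\frac{(1+P)^3}{8p_{min}}\big(\Psi(S)-\Psi(S')\big).$$
Sum over $t$. As $\Lambda(S^{(0)})\ge\log\Delta$ and $0<\Psi\le N$, the first part of (12) follows.

In particular $G_t\to0$. Any limit point of $\lambda(R(S^{(t)}))$ therefore majorizes $\lambda^\circ$ and has the same sum of logarithms, so it equals $\lambda^\circ$.

Let $\psi_t=\Psi(S^{(t)})-\sum_i1/\lambda_i^\circ$. The functions $-2\log x-1/x$ and $(1+P)/x+2\log x$ are convex on $[1,1+P]$. So lemma 5 gives
$$\psi_t\le4G_t\le(1+P)\psi_t.$$
As $\psi_t$ is non-increasing, $G_t\le(1+P)G_u$ for all $u\le t$. Averaging over $u$ proves the second part of (12). □

Thus the limit is optimal exactly when $\lambda^\circ=\lambda^*$. For given powers, this depends only on the linear dependencies among the initial sequences. If these sequences have entries $\pm N^{-1/2}$, then $N^{|B|}\det(S_B^TS_B)$ is a positive integer for each basis $B$, and so $\log(1/\Delta)\le\frac N2\log N$.

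**Corollary 1.** *Let the noise be white and let all users update at every step.*

1. *For any powers, every $S^{(0)}$ in general position leads to an optimal configuration.*
2. *For equal powers and $K\ge N$, the limit is optimal if and only if, for each $d$, every subspace of dimension $d$ contains the initial sequences of at most $dK/N$ users.*

*Proof.* In general position, lemma 5 applies to all $S\in\mathcal S$. As $\lambda^\circ$ is attained by the limit, $\lambda^\circ=\lambda^*$.

For part 2, $\lambda^\circ$ has equal components iff $\gamma_1=P/N$, that is, iff $|E|\le r(E)K/N$ for all $E$. Configurations in general position satisfy this condition, so $\lambda^*$ has equal components. □

Part 1 is false when the users take turns, as the following example shows. Let $N=2$, $K=3$, $W=I$ and all $p_k=1$. The updates commute with rotations, so we may describe $S$ by the angles $u$ and $v$ that $s_1$ and $s_2$ make with a normal to $s_3$. The point $u=v=0$ is fixed and has spectrum $(3,2)$, whereas $\lambda^*=(\frac52,\frac52)$. To first order, the updates of users 1, 2 and 3 are
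$$u\mapsto u-\frac v2,\qquad v\mapsto v-\frac u2,\qquad(u,v)\mapsto(u,v)-\frac{u+v}3(1,1).$$
One cycle therefore has derivative
$$\frac1{12}\begin{bmatrix}10&-9\\-8&12\end{bmatrix},$$
with eigenvalues $(11\pm\sqrt{73})/12$. One of them exceeds $1$ and the other lies in $(0,1)$. By the stable manifold theorem, a curve of starting points tangent to $(9,\sqrt{73}-1)$ is attracted to the origin. Its nonzero points near the origin have $u\ne v$, so they are in general position.

For colored noise we obtain a deterministic guarantee when the system is sufficiently loaded.

**Theorem 7.** *Let $W$ be positive definite, let all users update at every step, and suppose*
$$\max_kp_k+w_{max}\le\bar\lambda,\qquad\text{where }\bar\lambda=\frac{P+\operatorname{tr}W}N.$$
*Then every $S^{(0)}$ in general position leads to an optimal configuration, with $R(S^{(\infty)})=\bar\lambda I$.*

*Proof.* By theorem 4, the limit exists and lies in $\mathcal F$. Suppose its covariance is not $\bar\lambda I$. Let $\mu>\bar\lambda$ be the largest eigenvalue, $d<N$ its multiplicity, and $\nu<\mu$ the next eigenvalue. Taking the trace over $V_\mu$ gives
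$$d\mu\le|\mathcal K_\mu|\max_kp_k+d\,w_{max},$$
and hence $|\mathcal K_\mu|>d$. Choose $B\subset\mathcal K_\mu$ with $|B|=d+1$. By general position, $\operatorname{vol}(S_B^{(t)})>0$ for all $t$. A linear map multiplies $(d+1)$-dimensional volumes by at least the product of its $d+1$ smallest singular values. Therefore
$$\frac{\operatorname{vol}(S_B^{(t+1)})}{\operatorname{vol}(S_B^{(t)})}\ge\prod_{i=1}^{d+1}\frac1{\lambda_i(R(S^{(t)}))}\prod_{k\in B}\frac1{\rho_k^{(t)}}\longrightarrow\frac{\mu^{d+1}}{\mu^d\nu}>1.$$
This is impossible, because the volumes are at most $1$. A spectrum with equal components is majorized by all others, so the limit is optimal. □

## 9 Conclusions

The MMSE iteration does not need its users to take turns. Simultaneous updates destroy the monotonicity of TSC and of sum capacity, but not that of the trace of the inverse received covariance. Under every regular schedule the sequences converge, and the limit is optimal for almost every start, with no injected noise. In white noise, letting all users move at every step gives a guarantee that the cyclic order lacks: every start in general position leads to the optimum, with an explicitly bounded total loss of capacity. We have not treated filters computed from outdated configurations, or schedules that are not regular.
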